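\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\gm}{gm}

\begin{document}

\title{The optimal variance for estimating individual coefficients in regression with arbitrary real exponents on a positive interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider regression on an arbitrary finite set of real powers of $x$ on an interval $[a,b]\subset(0,\infty)$. The smallest variance with which an individual coefficient can be estimated is determined up to absolute constants, and an explicit design attains this order. The formula requires only the solution of one monotone scalar equation. If an explicit effective number of exponents tends to infinity, we obtain the exact asymptotics of the variance and the limiting distribution of the optimal designs, uniformly in the exponents and the interval. This gives the exact asymptotic error in M\"untz's theorem on $[a,b]$ for the uniform approximation of a single power, for every sequence of distinct real exponents with $\sum(1+|\lambda_j|)^{-1}=\infty$.
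\end{abstract}

\section{Introduction}\label{sec1}

Consider the regression model
\begin{equation}\label{model}
Y_i=\theta_0x_i^{\lambda_0}+\theta_1x_i^{\lambda_1}+\dots+\theta_nx_i^{\lambda_n}+\varepsilon_i ,\qquad x_i\in[a,b],\quad 0<a<b,
\end{equation}
with independent centered errors of equal variance. The exponents are known, distinct real numbers in any order, so that $\theta_0$ stands for an arbitrary coefficient. The model includes polynomials with missing terms, fractional polynomials with distinct powers and, on the logarithmic scale, sums of exponentials with known rates. We ask how precisely $\theta_0$ can be estimated, and where the observations should be taken.

For the full polynomial model the problem was solved on $[-1,1]$ by \cite{studden}, and other intervals were studied by \cite{dmp}. \cite{dms} removed the intercept and found the optimal designs on $[-1,1]$. The explicit solutions in these papers come from Chebyshev polynomials, which are not available for general exponents.

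An equivalent problem is to find the uniform distance from $x^{\lambda_0}$ to the span of the other powers. On $[0,1]$ the $L^2$-distance is given by M\"untz's product formula, and \cite{golitschek} bounded the uniform distance from above by $\prod_{j\ge1}|\lambda_0-\lambda_j|/(\lambda_0+\lambda_j)$. Also on $[0,1]$, \cite{ls} determined zero distributions of extremal M\"untz polynomials, and \cite{stef} derived asymptotics of the orthogonal ones. For $a>0$ the product formula is lost. The classical lower bounds for the distance concern a fixed sequence with $\sum 1/|\lambda_j|<\infty$ and contain constants depending on that sequence [see \cite{lk}, \cite{fr} or \cite{be}]. We know of no earlier matching bounds that hold for all exponents and intervals.

In this paper we prove such bounds. Let $L=\frac12\log(b/a)$ and $r_j=(\lambda_j^2+\kappa^2)^{1/2}$, where $\kappa\geq0$ is the smallest number with $\sum_{j=0}^n1/r_j\le L$. Then the optimal standardized variance for $\theta_0$ lies between two absolute multiples of
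$$
N\,(ab)^{-\lambda_0}\Big(\frac ab\Big)^{r_0}\prod_{j=1}^n\Big(\frac{r_0+r_j}{\lambda_0-\lambda_j}\Big)^2 ,
$$
where $N\ge1$ is an explicit weighted count of the exponents. For $N\to\infty$ we also find the exact asymptotics and the shape of all asymptotically efficient designs. We do not compute the absolute constants, a rate of convergence, or the exact support points for finite $n$.

Section \ref{sec2} states the design problem and its dual. Section \ref{sec3} contains the main theorem, its proof and three examples. The last example treats polynomial regression on $[-1,1]$ with an arbitrary set of missing terms.

\section{$c$-optimal designs}\label{sec2}

The substitution $t=\log(x/\sqrt{ab})$ turns the regression functions into the elements of
$$
\mathcal E=\operatorname{span}\{e^{\lambda_0t},\dots,e^{\lambda_nt}\},\qquad t\in[-L,L].
$$
For $f\in\mathcal E$ let $c(f)$ be the coefficient of $e^{\lambda_0t}$, so that $\theta_0=(ab)^{-\lambda_0/2}c(f)$, and let $\|f\|$ be the maximum of $|f|$ on $[-L,L]$. Replacing $t$ by $-t$ if necessary, we assume $\lambda_0\ge0$.

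A design is a probability measure $\xi$ on $[-L,L]$. The standardized variance of the best linear unbiased estimate of $c(f)$ is
$$
\Phi(\xi)=\inf\Big\{A:\ c(f)^2\le A\int f^2d\xi\ \text{ for all }f\in\mathcal E\Big\}.
$$
This is the usual $c$-criterion for a unit vector, with value $\infty$ if the coefficient is not estimable. Put $V=\min_\xi\Phi(\xi)$ and call $V/\Phi(\xi)$ the efficiency of $\xi$. The optimal variance for $\theta_0$ is $(ab)^{-\lambda_0}V$. We use the theorem of \cite{elfving} in its dual form [see \cite{puk}, Chapter 2].

\begin{theorem}\label{elf}
$V=\max\{c(f)^2: f\in\mathcal E,\ \|f\|\le1\}$. Equivalently, $V^{-1/2}$ is the uniform distance on $[-L,L]$ from $e^{\lambda_0t}$ to the span of $e^{\lambda_1t},\dots,e^{\lambda_nt}$.
\end{theorem}

\section{Estimating individual coefficients in models with arbitrary exponents}\label{sec3}

For a parameter $\kappa\ge0$, which has to be positive if one of the exponents vanishes, define
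\begin{equation}\label{def1}
r_j=\sqrt{\lambda_j^2+\kappa^2},\quad \delta=L-\sum_{j=0}^n\frac1{r_j},\quad
\zeta_j=\frac{\lambda_j-\lambda_0}{r_j+r_0},\quad v_j=2\artanh\zeta_j .
\end{equation}
The number $v_j$ is finite, except that $v_j=-\infty$ if $\kappa=0$ and $\lambda_j<0$. Consider the increasing function
\begin{equation}\label{tau}
\tau(v)=L-\sum_{j=0}^n\frac{1-\tanh(v-v_j)}{r_j},\qquad v\in\R .
\end{equation}
Let $\mu$ be the probability measure with density $\pi^{-1}\sech v$. Under $\mu$ the variable $\tanh v$ has the arcsine distribution. Write $\gm(g)=\exp\int\log|g|\,d\mu$ for the geometric mean, and set
\begin{equation}\label{def2}
Q=e^{-Lr_0}\prod_{j=1}^n\frac1{|\zeta_j|},\qquad
N=r_0\tau'(0)=\sum_{j=0}^n\frac{r_0}{r_j}\Big(\frac{1-\zeta_j^2}{1+\zeta_j^2}\Big)^2,\qquad
G=r_0\gm(\tau').
\end{equation}
The term $j=0$ shows that $N\ge1$. Finally, let $\kappa_*$ be the smallest $\kappa\ge0$ with $\delta\ge0$.

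\begin{theorem}\label{main}
Let $L>0$, let $\lambda_0\ge0,\lambda_1,\dots,\lambda_n$ be distinct real numbers, and take $\kappa=\kappa_*$ in \eqref{def1}--\eqref{def2}.
\begin{itemize}
\item[(a)] Let $\xi_0$ be the design on $[-L,L]$ whose density is proportional to $\{N^2+r_0^2(t-\tau(0))^2\}^{-1}$. There are absolute constants $C_1,C_2>0$ such that
$$C_1NQ^2\le V\le\Phi(\xi_0)\le C_2NQ^2 .$$
\item[(b)] As $N\to\infty$, uniformly in $n$, $L$ and the exponents,
$$V=2\pi GQ^2\,(1+o(1)).$$
\item[(c)] For any sequence of models with $N\to\infty$ and any designs $\xi$ whose efficiencies tend to $1$,
$$\sup_{v\in\R}\Big|\xi\big([-L,\tau(v)]\big)-\frac2\pi\arctan e^v\Big|\to0 .$$
\end{itemize}
\end{theorem}

The lower bounds come from contour integrals with a reciprocal Blaschke product, a device used in a half-plane by \cite{newman}. Here the domain is a plane with two slits, and $\sqrt{s^2+\kappa^2}$ plays the role of the $g$-function of \cite{dvz}. For the upper bounds we write down an almost unbiased estimator and correct it by solving a Hankel equation, as in the scattering approach to orthogonal polynomials of \cite{gc}. The Hankel operator is a contraction when $\kappa$ is slightly larger than $\kappa_*$.

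\medskip
\noindent{\bf Proof.} \emph{Step 1: Preliminaries.} In this step $\kappa$ is any parameter with $\delta\ge0$. Rescaling $t$ leaves $V,Q,N,G$ unchanged, so we assume $r_0=1$. Then $\beta=\lambda_0\in[0,1]$ and $\kappa^2=1-\beta^2$. Define functions $s,r$ on the unit disc by
$$
r+s=(1+\beta)\frac{1+\zeta}{1-\zeta},\qquad r-s=(1-\beta)\frac{1-\zeta}{1+\zeta}.
$$
They satisfy $r^2=s^2+\kappa^2$ and $\re r\ge|\re s|$. For $\kappa>0$ the function $s$ maps the disc onto the plane without the slits $\{i\omega:|\omega|\ge\kappa\}$. With $\zeta=\tanh(z/2)$ we have $s=\sinh z+\beta\cosh z$ and $r=\cosh z+\beta\sinh z$. The addition formulas give $(s-\lambda_j)/(r+r_j)=(\zeta-\zeta_j)/(1-\zeta_j\zeta)$. Put
$$
W_0=e^{Lr}\prod_{j=1}^n\frac{s-\lambda_j}{r+r_j},\qquad W=\zeta W_0 .
$$
At $\zeta=0$ we have $s=\lambda_0$, $r=1$ and $|W_0(0)|=1/Q$.

Parametrize the upper half circle by $\zeta=e^{i\vartheta}=\tanh v+i\sech v$. Then $\mu$ corresponds to $d\vartheta/\pi$, and $s=i\omega$, $r=i\rho$, where
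$$
\omega=\cosh v+\beta\sinh v,\qquad \rho=\sinh v+\beta\cosh v .
$$
Note that $\omega'=\rho$, $\rho'=\omega$, $|\rho|\le\omega$ and $e^{-|v|}\le\omega\le e^{|v|}$. For finite $v_j$,
\begin{equation}\label{rj}
r_j=\omega\cosh(v-v_j)-\rho\sinh(v-v_j)\le2\omega\cosh(v-v_j).
\end{equation}
On the half circle $W=e^{i\Theta(v)}$ with $\Theta'=L\omega-\sum_{j=0}^n\sech(v-v_j)$. By \eqref{rj} this is
\begin{equation}\label{phase}
\Theta'=\rho\tau+\delta(\omega-\rho)=\rho\tau+\eta e^{-v},\qquad\eta=\delta(1-\beta)\le\delta\kappa^2 .
\end{equation}
(If some $v_j=-\infty$, use $\omega=\rho$.) From $\tau'=\sum\sech^2(v-v_j)/r_j$ we get
\begin{equation}\label{reg}
|\tau''|\le2\tau',\qquad|\tau^{(m)}|\le C_m\tau'\ \ (m\geq1),\qquad Ne^{-2|v|}\le\tau'(v)\le Ne^{2|v|}.
\end{equation}
Let $\ell=(\sum_{j=0}^nr_j^{-3})^{1/3}\ge1$. By \eqref{rj}, $\tau'\le4\ell^3\omega^2\le4\ell^3(\rho\omega)'$. For $\kappa>0$ we also have $\kappa^2\cosh v_j=r_j-\beta\lambda_j\le2r_j$. Hence
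\begin{equation}\label{ell}
\kappa^4\ell^3/4\le N\le4\ell^3,\qquad|\tau(v)-\tau(0)|\le4\ell^3(1+\omega^2).
\end{equation}

We use amplitudes $\gamma=\gamma_0p$, where $p(\zeta)$ is a fixed real polynomial and
$$\gamma_0=r^{10}(1-\zeta^2)^{20}=(1+2\beta\zeta+\zeta^2)^{10}(1-\zeta^2)^{10}.$$
On the circle $|\gamma_0|=\rho^{10}(2\sech v)^{20}$. Jensen's formula gives $\gm(\gamma_0)=\gm(\rho)=1$ and $\gm(\cosh)=2$. For functions of $v$ put
$$[A]=\sup_v e^{5|v|}(|A|+|A'|)/\rho^2 .$$
Then $[\gamma]\le C$. Constants may depend on $p$ and on other fixed auxiliary functions, but never on the model. For part (a) we take $p=1$, so that they are absolute.

For (b) and (c) it suffices to consider a sequence of models with $N\to\infty$. By \eqref{reg} we can pass to a subsequence along which $\beta$ converges and $\tau'/N\to w$ locally uniformly. By dominated convergence $G/N\to\gm(w)$. We need three facts about such a sequence.

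(i) For every $\epsilon>0$ there is a fixed smooth function $\chi$, $0\le\chi\le1$, whose compact support avoids the zero (if any) of the limit of $\rho$, such that eventually $[(1-\chi)\gamma]\le\epsilon$. This follows from the formula for $|\gamma_0|$.

(ii) Suppose that $\eta=O(N^{1/3})$. On a fixed neighbourhood of the support of $\chi$ the phase $\omega t-\Theta$ has at most one critical point $v_t$. It is given by $t=\tau(v_t)+\eta e^{-v_t}/\rho(v_t)$, and $dv_t/dt=O(1/N)$. If $A$ and its derivatives are bounded on this neighbourhood, then uniformly in $t\in\R$
\begin{equation}\label{sp}
\int\chi Ae^{i(\omega t-\Theta)}dv=\chi A\Big(\frac{2\pi}{|\rho|\tau'}\Big)^{1/2}e^{i(\omega t-\Theta-\frac\pi4\operatorname{sgn}\rho)}\Big|_{v=v_t}+o(N^{-1/2}).
\end{equation}
The main term is $0$ if there is no critical point. Indeed, for $|t-\tau(0)|\ge CN$ two integrations by parts show that the integral is $O(|t-\tau(0)|^{-2})$. For the other $t$, \eqref{phase} and \eqref{reg} show that the phase divided by $N$ has bounded derivatives of every positive order, and that its first two derivatives are not simultaneously small. So the stationary phase formula holds uniformly.

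(iii) Let $\sigma\ge0$ be continuous on $[-\infty,\infty]$ with $\gm(\sigma)>0$. There are real polynomials $p$ with $|p|\sigma\le1$ on the half circle and $p(0)$ arbitrarily close to $1/\gm(\sigma)$. In fact, the theorems of Weierstrass and Fej\'er--Riesz give a real $p$ without zeros in the closed disc such that $1-\epsilon\le|p|(\sigma+\epsilon)\le1$, and then $|p(0)|=\gm(p)$.

\medskip
\emph{Step 2: Lower bounds.} Let $\kappa=\kappa_*$. Then $\delta=0$ or $\kappa=0$, so $\eta=0$. For $|t|\le L$ put
$$
F_p(t)=\frac1{2\pi i}\int_{|\zeta|=1}\frac{\gamma e^{st}}{W}\,d\zeta=\frac1\pi\re\int_\R\zeta\gamma\,e^{i(\omega t-\Theta)}\sech v\,dv .
$$
Since $|e^{st-Lr}|\le1$ in the disc, the residue theorem applies. It shows that $F_p\in\mathcal E$ and $|c(F_p)|=Q|p(0)|$. We claim that
\begin{equation}\label{sup}
\Big|\int Ae^{i(\omega t-\Theta)}dv\Big|\le CN^{-1/2}[A].
\end{equation}
The set where $|t-\tau(v)|\le\sqrt N$ contributes at most $2\sqrt N\sup|A|/\tau'$. Its complement consists of at most two intervals, on which $1/(t-\tau)$ is monotone and bounded by $N^{-1/2}$. The phase has derivative $\rho(t-\tau)$, so integration by parts bounds their contribution by $CN^{-1/2}\int|(A/\rho)'|\,dv$. This proves \eqref{sup}. In particular $\|F_1\|\le CN^{-1/2}$, and Theorem \ref{elf} gives the lower bound in (a).

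If $N\to\infty$, then (i), \eqref{sp} and \eqref{sup} yield, uniformly on $[-L,L]$,
\begin{equation}\label{Fas}
\sqrt NF_p(t)=\re\big\{p(\zeta(v_t))\sigma_1(v_t)e^{i\Psi(t)}\big\}+o(1),\qquad
\sigma_1=\frac{|\gamma_0|}{\cosh v}\Big(\frac2{\pi|\rho|w}\Big)^{1/2}.
\end{equation}
Here $v_t=\tau^{-1}(t)$, with $v_t=\pm\infty$ outside the range of $\tau$. The real function $\Psi$ does not depend on $p$. The function $\sigma_1$ is formed with the limit of $\beta$ and vanishes at $\pm\infty$. As $\gm(\sigma_1)=(2\pi\gm(w))^{-1/2}$, fact (iii) gives
\begin{equation}\label{lower}
\liminf V/(2\pi GQ^2)\ge1 .
\end{equation}

\emph{Step 3: Correction of an almost unbiased estimator.} In Steps 3--5 we suppose, instead of $\kappa=\kappa_*$, that
\begin{equation}\label{slack}
\kappa>0,\qquad K\ell\le\delta\le(K+1)\ell ,
\end{equation}
where $K\ge1$ is a large absolute constant. Then \eqref{ell} gives $\eta\le\delta\kappa^2\le CN^{1/3}$.

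For a function $X(\omega)$ write $\check X(t)=(2\pi)^{-1}\int X(\omega)e^{-i\omega t}d\omega$. Write $u\in L^2(i\R)$ as $u(r)=\int_\R u^\circ(x)e^{-xr}dx$. Its projection onto the Hardy space $H^2$ of the right half-plane is
$$u_+(r)=\int_0^\infty u^\circ(x)e^{-xr}dx=\frac1{2\pi i}\int_{i\R}\frac{u(z)}{r-z}\,dz .$$
Put $\|u\|_*=\sup_{x>0}(1+x)^3|u^\circ(-x)|+\sup_{0<r\le1}(|u_+(r)|+|u_+'(r)|)$.

\begin{lemma}\label{corr}
Let $X\in L^2(\R)$ vanish on $[-\kappa,\kappa]$, and suppose that on the whole unit circle
\begin{equation}\label{rep}
X(s/i)=\frac{W_0r^4}{(1+r)^8}\big\{(q_1+u_1)(r)+s\,(q_2+u_2)(r)\big\}.
\end{equation}
Here $q_i\in H^2$ and $u_i\in L^2(i\R)$ are bounded, $|q_i|+r|q_i'|\le Cr^4$ on $(0,1]$, and $\|u_i\|_*\le\epsilon\le C\ell^{-4}$. Then there is a function $k$ supported in $[-L,L]$ such that $U(s)=\int k(t)e^{st}dt$ vanishes at $\lambda_1,\dots,\lambda_n$ and
\begin{align}
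U(\lambda_0)&=W_0(0)\big\{2^{-8}(q_1(1)+\beta q_2(1))+O(\epsilon)\big\},\label{U0}\\
\big\|(1+|t-\tau(0)|)(k-\check X)\big\|_2&\le C/\ell .\label{err}
\end{align}
The constant in \eqref{U0} does not depend on $K$.
\end{lemma}

\noindent\emph{Proof of the lemma.} Let $P(r)=(1+r)^8\prod_{j\ge1}(r+r_j)$ and
$$
S(z)=e^{-2Lz}\frac{P(z)}{P(-z)}=e^{-2(\delta+1)z}\Big(\frac{1+z}{1-z}\Big)^8\prod_{j\ge1}e^{2\artanh(z/r_j)-2z/r_j}.
$$
We have $S(z)S(-z)=1$, and $|S|=1$ on $i\R$. On the rays $\arg z=\pm\pi/3$,
$$\re(\artanh z-z)=-\int_0^{|z|}\re\frac{y^2}{1-y^2e^{2\pi i/3}}\,dy\le0 .$$
On the arc $|z|=1/(2\ell)$, $|\arg z|\le\pi/3$, we have $\sum|\artanh(z/r_j)-z/r_j|\le|z|^3\ell^3\le1$. Thus
\begin{equation}\label{S}
|S(z)|\le Ce^{-\delta|z|}\quad\text{on the rays and on the arc,}
\end{equation}
with $C$ independent of $K$.

On $i\R$ the function $S$ is the Laplace transform of a finite measure. Its density at $-x<0$ is $h(x)=(2\pi i)^{-1}\int S(z)e^{-xz}dz$. The poles of $S$ lie in $[1/\ell,\infty)$, so we may integrate along the arc and the unbounded parts of the rays. This gives $|h(x)|\le C\ell^{-1}e^{-K/2}e^{-x/(4\ell)}$. For large $K$ the operator $H\psi(x)=\int_0^\infty h(x+y)\psi(y)\,dy$ therefore has norm at most $1/2$ on $L^\infty(0,\infty)$ and on $L^1((1+x/\ell)dx)$. Solve
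$$\psi_i(x)+H\psi_i(x)=-u_i^\circ(-x),\qquad x>0,$$
and put $e_i(r)=\int_0^\infty\psi_i(x)e^{xr}dx$. Then $\|\psi_i\|_2\le2\epsilon$, and on $i\R$ we have $|e_i|\le2\epsilon$ and $|e_i'|\le2\ell\epsilon$. The equation for $\psi_i$ says that the bounded function
$$g_i(r)=q_i(r)+u_i(r)+e_i(r)+S(r)e_i(-r)$$
belongs to $H^2$. Moreover, $g_i-q_i-(u_i)_+$ is the projection of the last term, which has $L^2$-norm $O(\epsilon)$. Hence
\begin{equation}\label{gq}
|g_i-q_i|+r|(g_i-q_i)'|\le C\epsilon r^{-1/2},\qquad0<r\le1,
\end{equation}
again with $C$ independent of $K$.

Passing from the point $(s,r)$ of the circle to $(s,-r)$ multiplies $W_0r^4(1+r)^{-8}$ by $S(r)$ and leaves $X$ unchanged. Using \eqref{rep} for both signs of $s$, we get $(q_i+u_i)(r)=S(r)(q_i+u_i)(-r)$, and so $g_i(r)=S(r)g_i(-r)$ on $i\R$. Thus $E_i(r)=e^{Lr}g_i(r)/P(r)$, $\re r>0$, has even boundary values. By Morera's theorem it extends to an even entire function, and $|E_i(r)|=O(e^{L|r|})$. Since $r^2=s^2+\kappa^2$,
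$$U(s)=r^4\big(E_1(r)+sE_2(r)\big)\prod_{j\ge1}(s-\lambda_j)$$
is an entire function of $s$ of exponential type at most $L$. In the disc $U=W_0r^4(1+r)^{-8}(g_1+sg_2)$, so \eqref{U0} follows from \eqref{gq}. By the theorems of Paley--Wiener and Plancherel, it remains to show that
$$D(\omega)=e^{-i\omega\tau(0)}\big(U(i\omega)-X(\omega)\big)$$
satisfies $\|D\|_2+\|D'\|_2\le C/\ell$. This function tends to $0$ at $\pm\kappa$, so we may estimate it piecewise.

For $|\omega|>\kappa$, the difference $U-X$ is the sum of the values of $W_0r^4(1+r)^{-8}(e_1+se_2)$ at the two points $(s,\pm r)$. On the upper half circle $W_0=\zeta^{-1}e^{i\Theta}$ and $|d\zeta/d\omega|\le1/|\rho|$. By \eqref{phase} and \eqref{ell},
\begin{equation}\label{delay}
|d\Theta/d\omega-\tau(0)|\le2\delta\omega/|\rho|+4\ell^3(1+\omega^2).
\end{equation}
The lower half circle is symmetric. The factor $r^4$ absorbs the negative powers of $\rho$, and we obtain $|D|+|D'|\le C\epsilon\ell^3/(1+|\omega|)$.

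For $|\omega|<\kappa$ we have $s=i\omega$ and $r=\sqrt{\kappa^2-\omega^2}\in(0,1]$. Let $t_*=-\sum_{j=0}^n\lambda_j/r_j^2$. This is the value of $\tau-\delta$ at $\rho=0$, so $|t_*-\tau(0)|\le C\ell^3$. Write
$$
W_0e^{-st_*}=e^{(\delta+1)r+\beta s}\prod_{j\ge1}y_j,\qquad y_j=e^{r/r_j+s\lambda_j/r_j^2}\,\frac{s-\lambda_j}{r+r_j}.
$$
Since $|s-\lambda_j|^2=r_j^2-r^2$, we have $|y_j|=e^{r/r_j-\artanh(r/r_j)}\le e^{-(r/r_j)^3/3}$. Furthermore,
$$
\frac{dy_j}{ds}=\frac{e^{r/r_j+s\lambda_j/r_j^2}}{r+r_j}\Big\{\frac{s^2}{r_j(r+r_j)}+\frac{\kappa^2}{r_j^2}+\frac{\lambda_jsr}{r_j^2(r+r_j)}\Big\}=O(r_j^{-3}).
$$
The product rule, the inequalities $r\le r_j$, and \eqref{gq} now give
$$|D|+|D'|\le C\ell^3e^{(K+1)\ell r-(\ell r)^3/3}(r^4+\epsilon)\le C/\ell .$$
The lemma is proved.

\medskip
\emph{Step 4: The order of the variance.} For $|\omega|>\kappa$ let $X(\omega)$ be the sum of the values of $\gamma W_0$ at the two points of the circle where $s=i\omega$. Put $X=0$ elsewhere. We have
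$$\zeta=\frac{s-\beta}{1+r},\qquad1-\zeta^2=\frac{2(r+\beta s+\kappa^2)}{(1+r)^2},\qquad s^2=r^2-\kappa^2 .$$
Hence $\gamma=r^4(1+r)^{-8}(q_1(r)+sq_2(r))$, where the $q_i$ are rational, have no pole except $-1$, and satisfy $|q_i(r)|\le C|r|^6(1+|r|)^{-12}$ for $|\arg r|\le2\pi/3$. So \eqref{rep} holds with $u_i(r)=S(r)q_i(-r)$.

Move the integrals for $u_i^\circ(-x)$ and $(u_i)_+$ from $i\R$ to the rays $\arg z=\pm\pi/3$. There \eqref{S} holds, and $|r-z|\ge|z|/2$ for $r>0$. We find $|u_i^\circ(-x)|\le C(\delta+x)^{-7}$ and $|(u_i)_+|+|(u_i)_+'|\le C\delta^{-5}$. Thus Lemma \ref{corr} applies with $\epsilon=C\delta^{-4}$, where $C$ does not depend on $K$. It yields
\begin{equation}\label{unb}
\int fk\,dt=c(f)\,W_0(0)\big(p(0)+O(\delta^{-4})\big),\qquad f\in\mathcal E .
\end{equation}
We now fix $K$ so large that, in addition, this $O$-term is at most $1/2$ in modulus for $p=1$.

For an amplitude $A$ put $k_A(t)=\pi^{-1}\re\int A\zeta^{-1}|\rho|e^{i(\Theta-\omega t)}dv$. Then $\check X=k_\gamma$. By \eqref{phase} and \eqref{reg}, the derivative of $A\zeta^{-1}e^{i(\Theta-\omega\tau(0))}$ with respect to $\omega$ is at most $CN[A]e^{-|v|}$ in modulus. Plancherel's theorem on the two branches $\rho>0$ and $\rho<0$ gives
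\begin{equation}\label{L2}
\big\|(1+|t-\tau(0)|/N)k_A\big\|_2\le C[A],\qquad\text{hence}\quad\|k_A\|_1\le C\sqrt N[A].
\end{equation}
Take $p=1$. From \eqref{err}, \eqref{unb}, \eqref{L2} and the Cauchy--Schwarz inequality we get
\begin{equation}\label{order}
c(f)^2\le CQ^2\int_{-L}^L\frac{f(t)^2\,dt}{1+(t-\tau(0))^2/N^2}\le CNQ^2\|f\|^2 .
\end{equation}

\emph{Step 5: The sharp constant.} Suppose that $\delta=(K+1)\ell$ and $N\to\infty$, so that also $\ell\to\infty$. Let $f\in\mathcal E$, $\|f\|\le1$, and set $f=0$ outside $[-L,L]$. Bounding \eqref{unb} by $\|k\|_1$ would lose a factor $4/\pi$. To avoid this we show that near $\tau(v)$ the function $f$ contains no higher odd harmonics of the frequency $\omega(v)$.

Fix a compact set of values of $v$. Fix a Schwartz function $\varphi\ge0$ with integral $1$ whose Fourier transform is supported in $[-d,d]$, where $d\le e^{-|v|}/2$ on that set.

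\begin{lemma}\label{band}
Let $\bar v$ lie in this compact set, $\bar\omega=\omega(\bar v)$ and $\bar t=\tau(\bar v)+O(N^{1/3})$. For each fixed $m\ge3$, uniformly in $f$, $\bar v$ and $\bar t$,
$$\int f(\bar t+x)\varphi(x)e^{-im\bar\omega x}dx\to0 .$$
\end{lemma}

\noindent\emph{Proof of the lemma.} The integral is $\int f\check Y\,dt$, where $e^{-i\omega\bar t}Y(\omega)$ is a translate of a fixed smooth function and is supported in $I=[m\bar\omega-d,m\bar\omega+d]$. If $\omega(v)\in I$, then $\omega(v)\ge2\bar\omega\ge2\kappa$. Hence $|\rho|\ge\omega/2$, $|v-\bar v|\ge\log2$, and $v-\bar v$ has the sign of $\rho$. By \eqref{reg},
\begin{equation}\label{margin}
\operatorname{sgn}(\rho)\,(\tau(v)-\bar t\,)\ge(N+\tau'(v))/C .
\end{equation}

First let $\ell\le N^2$. The function $X=Y$ has the form \eqref{rep} with $q_1=q_2=0$ and $u_1=su_2=Y(1+r)^8/(2r^4W_0)$, evaluated on the upper half circle. As a function of $\rho$, each $u_i$ is $e^{-i(\Theta-\omega\bar t)}$ times an amplitude with bounded derivatives, supported in $1/C\le|\rho|\le C$. By \eqref{phase},
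$$\frac d{d\rho}(\Theta-\omega\bar t\,)=\delta\Big(1-\frac\rho\omega\Big)+\frac\rho\omega(\tau-\bar t\,)\ge\frac12|\tau-\bar t\,| .$$
The higher derivatives are $O(\delta\kappa^2+|\tau-\bar t\,|+\tau')$. By \eqref{margin} they are bounded by multiples of the first one. Repeated integration by parts gives $u_i^\circ(-x)=O((N+x)^{-11})$ for $x>0$, and likewise $|(u_i)_+|+|(u_i)_+'|=O(N^{-8})$ on $(0,1]$. So Lemma \ref{corr} applies with $\epsilon=CN^{-8}\le C\ell^{-4}$. Together with \eqref{order} it gives
$$\Big|\int f\check Y\Big|\le|c(f)U(\lambda_0)|+\|k-\check Y\|_1\le C\sqrt N\epsilon+C/\ell\to0 .$$

Now let $\ell>N^2$. Apply Step 4 with $p=\zeta$, the same $\kappa$, and $L-\ell$ in place of $L$, as \eqref{slack} permits. Translate the resulting function by $\ell$ to the right. We obtain a function $k$ supported in $[-L+2\ell,L]$ with $\|k\|_1\le C\sqrt N$. By \eqref{unb}, \eqref{order} and $0\le\beta\le1$,
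\begin{equation}\label{shift}
\Big|\int f(t)k(t+x)\,dt\Big|\le C\sqrt N\ell^{-4},\qquad0\le x\le2\ell .
\end{equation}
On $I$ write $\int k(t)e^{i\omega t}dt=X_++R$, where $X_+=\gamma_0e^{i\Theta+i\ell(\omega-\rho)}$ is the term from the branch $\rho>0$. On the other branch $\sech v\le\kappa$, so the amplitude and its derivative are $O(\kappa^{20})$. By \eqref{ell} this is $O(\ell^{-10})$. In view of \eqref{delay} and \eqref{err}, the function $e^{-i\omega\tau(0)}R$ and its derivative therefore have norm $O(1/\ell)$ in $L^2(I)$.

On the branch $\rho>0$ over $I$, the variable $v$ is bounded and $|\gamma_0|$ is bounded below. The phase of $Y/X_+$ has $\omega$-derivative $\bar t-\tau(v)+O(\delta\kappa^2)\in[-CN,-N/C]$ and higher derivatives $O(N)$. Hence $Y/X_+=\int\psi(x)e^{-i\omega x}dx$, where $\|\psi\|_1\le CN$ and $\psi(x)=O((N+|x|)^{-3})$ outside $[0,2\ell]$. Also, $Y/X_+$ and its derivative are $O(N)$, so the inverse transform of $RY/X_+$ has $L^1$-norm $O(N/\ell)$. Up to this error $\check Y(t)$ equals $\int\psi(x)k(t+x)\,dx$. Now \eqref{shift} gives
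$$\Big|\int f\check Y\Big|\le C\big(N^{3/2}\ell^{-4}+N^{-3/2}+N/\ell\big)\to0 .$$
The lemma is proved.

\medskip
Let $\mathcal F_J(y)=1+2\sum_{1\le m<J}(1-m/J)\cos my\ge0$ be the Fej\'er kernel. Then
$$\Big|\sum_{m<J,\ m\text{ odd}}(1-m/J)\cos my\Big|\le\tfrac14\big(\mathcal F_J(y)+\mathcal F_J(y+\pi)\big).$$
For $y=\bar\omega x+\alpha$ the integral of the right side against $\varphi(x)dx$ equals $1/2$. We remove the terms $m\ge3$ by Lemma \ref{band} and then let $J\to\infty$. This gives, uniformly in $\alpha$,
\begin{equation}\label{half}
\Big|\int f(\bar t+x)\varphi(x)\cos(\bar\omega x+\alpha)\,dx\Big|\le\tfrac12+o(1).
\end{equation}

Choose $\chi$ as in (i), and choose $\varphi$ for its support. By \eqref{err} and \eqref{L2}, the function $k$ of Step 4 satisfies $\|k-k_{\chi\gamma}\|_1\le C\epsilon\sqrt N+o(1)$. The critical value of $\omega t-\Theta$ has $t$-derivative $\omega(v_t)$. So \eqref{sp} shows that $k_{\chi\gamma}=O(N^{-1/2})$ and that, for some real $\alpha_t$,
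$$
k_{\chi\gamma}(t+x)=\chi|\gamma|\Big(\frac{2|\rho|}{\pi\tau'}\Big)^{1/2}\Big|_{v=v_t}\cos\big(\omega(v_t)x+\alpha_t\big)+o(N^{-1/2}),
$$
uniformly in $t$ and locally uniformly in $x$. Insert this into
$$\int fk_{\chi\gamma}\,dt=\iint f(t+x)k_{\chi\gamma}(t+x)\varphi(x)\,dx\,dt .$$
The errors over $|t-\tau(0)|\le CN$ contribute $o(\sqrt N)$. By the decay stated in (ii), so do the remaining $t$. We apply \eqref{half}, substitute $dt=(1+o(1))\tau'dv$, and let $\epsilon\to0$. The result is
$$
\limsup N^{-1/2}\Big|\int fk\,dt\Big|\le\int|p|\sigma_2\,d\mu,\qquad\sigma_2=|\gamma_0|\,(\pi|\rho|w/2)^{1/2}\cosh v ,
$$
where $\sigma_2$ is formed with the limit of $\beta$. Since $\gm(\sigma_2)=(2\pi\gm(w))^{1/2}$, fact (iii), \eqref{unb} and Theorem \ref{elf} give
\begin{equation}\label{upper}
\limsup V/(2\pi GQ^2)\le1 .
\end{equation}

\emph{Step 6: Return to $\kappa_*$.} A star marks quantities formed with $\kappa_*$. We may assume $\delta_*=0$. Otherwise $\kappa_*=0$, and for the upper bounds we restrict the observations to $[-L+2\delta_*,L]$. Centering this interval multiplies $c(f)$ and $Q_*$ by the same factor $e^{\lambda_0\delta_*}$ and shifts $\tau_*$ together with $t$. The new problem has $\delta_*=0$.

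Normalize so that $r_0=1$ at $\kappa_*$. As $\kappa$ increases, $\delta$ increases from $0$ and $\ell$ decreases to $0$. Hence there is a $\kappa>\kappa_*$ with $\delta=(K+1)\ell$, and this condition is invariant under rescaling. Let $\partial$ denote differentiation with respect to $\kappa^2$. From $\partial\delta=\ell^3/2$ we get $(K+1)\ell\ge(\kappa^2-\kappa_*^2)\ell^3/2$. Minkowski's inequality gives $\ell_*\le\ell+\delta=(K+2)\ell$. Therefore
\begin{equation}\label{dk}
r_0^2-1=\kappa^2-\kappa_*^2\le C\ell_*^{-2}.
\end{equation}
Next, $\partial\log Q=-(\delta+1/r_0)/(2r_0)<0$, so $Q\le Q_*$.

Direct differentiation gives $\partial v_j=-\sinh v_j/(2r_0r_j)$. We have $r_0\le2r_j\cosh v_j$ and $\cosh v_j\le2\cosh v\cosh(v-v_j)$. With the Cauchy--Schwarz inequality it follows that
$$
|\partial\tau'(v)|\le\frac{4\cosh v}{r_0}\sum_j\frac{\sech(v-v_j)}{r_j^2}\le4\,\ell_*^{3/2}\sqrt{\tau'(v)}\,\cosh v .
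$$
Since $r_j=r_0\cosh v_j+\lambda_0\sinh v_j\ge r_0e^{v_j}/2$, we also have $1+\tanh v_j\le2(r_j/r_0)\sech v_j$. In the same way this yields $|\partial\tau(0)|\le2\ell_*^{3/2}\sqrt{\tau'(0)}$. Integrating and using \eqref{dk}, we obtain
$$
\big|\sqrt{\tau'(v)}-\sqrt{\tau_*'(v)}\big|\le C\cosh v,\qquad|\tau(0)-\tau_*(0)|\le C\sqrt{N_*}.
$$
Thus $r_0$ and $N/N_*$ lie between positive absolute constants, and \eqref{order} holds with the starred quantities. The weight in \eqref{order} has integral at most $\pi N_*$, so $\Phi(\xi_0)\le CN_*Q_*^2$. This completes the proof of (a).

If $N_*\to\infty$, then $\ell_*\to\infty$, $r_0\to1$, and $\tau'/\tau_*'\to1$ pointwise. By \eqref{reg} and dominated convergence, $G/G_*\to1$. So \eqref{upper} holds with the starred quantities, and together with \eqref{lower} it proves (b).

\medskip
\emph{Step 7: The limiting design.} Take $\kappa=\kappa_*$ again. By the definition of $\Phi$ there is $g\in L^2(\xi)$ with $c(f)=\sqrt V\int fg\,d\xi$ for all $f\in\mathcal E$ and $\int g^2d\xi=\Phi(\xi)/V\to1$. Let $\epsilon>0$. By (b) and Step 2 there is a $p$ with $|p|\sigma_1\le1$ such that $F=\pm\sqrt NF_p$ eventually satisfies $\int Fg\,d\xi\ge1-\epsilon$. Since $\|F\|\le1+o(1)$,
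$$\int(F-g)^2d\xi\le2\epsilon+o(1),\qquad\int F^2d\xi\ge1-2\epsilon+o(1).$$
For fixed $m\ge1$ put $\tilde F=\pm\sqrt NF_{\zeta^mp}$, with the same sign. Then $c(\tilde F)=0$, and hence $\int F\tilde F\,d\xi=O(\sqrt\epsilon)+o(1)$.

Define $\vartheta(t)\in[0,\pi]$ by $\cos\vartheta(t)=\tanh v_t$. By \eqref{Fas}, $F=\re Z+o(1)$ and $\tilde F=\re(Ze^{im\vartheta})+o(1)$ for a function $Z$ with $|Z|\le1$. It follows that
$$|F\tilde F-\cos m\vartheta|\le2\sqrt{1-(\re Z)^2}+o(1).$$
The $\xi$-integral of the right side is $O(\sqrt\epsilon)+o(1)$. As $\epsilon$ is arbitrary, $\int\cos m\vartheta\,d\xi\to0$ for every $m\ge1$. So the distribution of $\vartheta$ under $\xi$ tends to the uniform distribution on $[0,\pi]$. The limit is continuous, hence the distribution functions converge uniformly. This is (c). \hfill$\Box$

\bigskip
\begin{example}
Fix $0<a<b$ and distinct real numbers $\lambda_0\ge0,\lambda_1,\lambda_2,\dots$ with $\sum(1+|\lambda_j|)^{-1}=\infty$. As $n\to\infty$, the divergence of the series forces $\kappa_*\to\infty$. Each fixed term of the sum defining $N$ then tends to $1$, so $N\to\infty$. Theorems \ref{elf} and \ref{main}(b) give
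$$
\min_{c_1,\dots,c_n}\ \max_{a\le x\le b}\Big|x^{\lambda_0}-\sum_{j=1}^nc_jx^{\lambda_j}\Big|\ \sim\ \frac{(ab)^{\lambda_0/2}(b/a)^{r_0/2}}{\sqrt{2\pi G}}\prod_{j=1}^n\frac{|\lambda_j-\lambda_0|}{r_j+r_0}.
$$
No separation, monotonicity or regular growth of the exponents is needed.
\end{example}

\begin{example}
Fix $n\ge1$ and let all exponents tend to $0$. Then $\mathcal E$ tends to the space of polynomials of degree at most $n$ in $t$. In the limit $\kappa_*=(n+1)/L$, $\tau(v)=L\tanh v$, $N=n+1$ and $G=(n+1)/4$, so the distribution in part (c) is the arcsine distribution on $[-L,L]$. Chebyshev's theorem on the leading coefficient gives $\sqrt V\prod_{j\ge1}|\lambda_j-\lambda_0|\to2^{n-1}n!\,L^{-n}$. Consequently
$$
\Big(\frac{2\pi GQ^2}V\Big)^{1/2}\to\frac{\sqrt{2\pi(n+1)}\,\big((n+1)/e\big)^{n+1}}{(n+1)!}.
$$
In this case part (b) is Stirling's formula, and the ratio is about $0.96$ already for $n=1$.
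\end{example}

\begin{example}
Consider polynomial regression on $[-1,1]$ with an arbitrary set of monomials, which need not form a Chebyshev system. Let $x^p$, $p\ge1$, be one of them, and let $V_p$ be the optimal variance for its coefficient. Passing to even or odd parts in the dual problem reduces it to the interval $[0,1]$ and to the exponents of the parity of $p$. Let $\Lambda$ be the set of the positive ones.

Apply Theorem \ref{main} on $[a,1]$ and let $a\to0$. If the exponent $0$ is absent, then eventually $\kappa_*=0$. If it is present, then $\kappa_*\sim1/L$ and $L(r_0-p)\to0$, and its contribution to $\tau'$ tends to $0$. In both cases we obtain, with absolute constants,
$$
V_p\asymp N\prod_{\lambda\in\Lambda\setminus\{p\}}\Big(\frac{\lambda+p}{\lambda-p}\Big)^2,\qquad N=\sum_{\lambda\in\Lambda}\frac{4p^3\lambda}{(p^2+\lambda^2)^2}.
$$

For $p=2$ and $\Lambda=\{2,4,\dots,2k\}$ the product equals $(k(k+1)/2)^2$, and $N$ is bounded. The extremal polynomial of \cite{dms} gives $\sqrt{V_2}=k\cot\frac\pi{4k}\sim4k^2/\pi$ in the model with no intercept. With an intercept $\sqrt{V_2}=2k^2$. The product, $N$ and $G$ are the same in the two models. Hence the condition $N\to\infty$ in part (b) cannot be replaced by $n\to\infty$.
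\end{example}

\end{document}
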